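\documentclass[leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newtheorem{remark}{REMARK}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf 1}
\newenvironment{pf}[1][]{\par\medskip\noindent{\bf PROOF#1.}\ }{\hfill$\Box$\par\medskip}

\title{ARBITRARY NETWORKS OF NOISY BEAM SPLITTERS IN QUANTUM ESTIMATION FOR THE GAUSSIAN $P$-FUNCTION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsuda, Matsumoto and Hayashi showed that Hayashi's estimators for the quantum Gaussian family become inconsistent when the angles in a binary tree of beam splitters have errors of variance $\epsilon\log2$. We extend their theorem from this tree to every network, of any size and wiring, with rates that are sharp for all $0<\epsilon<1$. We then allow arbitrary estimators and show that the noiseless risk cannot be attained at any parameter value. At zero location we find the optimal risk exactly; its excess over the noiseless risk is of order $\epsilon\log(1/\epsilon)$. At every other location the optimal excess is of order $\epsilon$. This order is attained by a new network, and cannot be attained by stopping the tree.
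\end{abstract}

\noindent{\it Key words and phrases:} beam splitter, counting measurement, heterodyne measurement, local minimax risk, quantum Gaussian state.

\section{Introduction}

In quantum estimation a statistician chooses an experiment as well as an estimator, and the best experiment may require the samples to interact before they are measured. Such interactions are never carried out exactly. This paper asks how much of their advantage survives for states with a Gaussian $P$-function, where the question can be stated in terms of ordinary random variables.

The general theory goes back to Helstrom \cite{helstrom}. Yuen and Lax \cite{yuenlax} and Holevo \cite{holevo} found the optimal measurement for the location $(\theta,\eta)$ of a Gaussian $P$-function. When the scale $\nu$ is also unknown, Hayashi \cite{hayashi} attained the asymptotic bound by using beam splitters to collect the mean amplitude of all $n$ samples in one beam.

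Tsuda, Matsumoto and Hayashi \cite{tmh} (see also \cite{tsuda}) gave the angles of these splitters independent normal errors of variance $\epsilon\log2$. Their Theorem 1 concerns one network, the balanced binary tree on $n=2^m$ samples. It shows that Hayashi's estimators satisfy $E(\hat\theta)=n^{-\epsilon/2}\theta$, gives formulas for $V(\hat\theta)$ and $E(\hat\nu)$, and states that $V(\hat\nu)=O(n^{-2\epsilon})$ for sufficiently small $\epsilon$. As a remedy they proposed to stop the tree early.

Later work suggests that another network might do better. Marshman et al.\ \cite{mlrr,msrl} reduced the errors of optical components by averaging over redundant copies and post-selecting on auxiliary outputs. Arnhem and Filip \cite{af} compared several networks for collecting amplitude, with ideal splitters and fluctuating inputs. We know of no earlier bound for this estimation problem that holds for all networks.

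We prove three results. Theorem \ref{th:1} extends the theorem of \cite{tmh} to every network, with constants independent of $n$ and of the number of splitters. Thus no amount of redundancy restores consistency. It also identifies ``sufficiently small'' as $\epsilon\le1/2$, and gives the leading constant of $V(\hat\nu)$ for the tree. Theorem \ref{th:2} allows every estimator as well as every network. It shows that noise has a positive cost at every parameter value, and determines that cost exactly at zero location. Theorem \ref{th:3} determines its order at all other locations, where redundancy does help and the stopped tree loses a logarithmic factor.

\section{Problem}

We use the model of \cite{tmh}. Write $CN(\beta,v)$ for the complex normal law with mean $\beta$ whose real and imaginary parts are independent with variance $v/2$. The $n$ samples, also called modes, have independent unobserved amplitudes $\alpha_j\sim CN(\zeta,\nu)$, where $\zeta=\theta+i\eta$ and $\nu>0$. The unknown parameter is $\vartheta=(\theta,\eta,\nu)$.

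A beam splitter $g_\tau^{(j,k)}$ is the rotation
\[
(\alpha_j,\alpha_k)\mapsto(\alpha_j\cos\tau+\alpha_k\sin\tau,\ -\alpha_j\sin\tau+\alpha_k\cos\tau).
\]
A \emph{network} is any finite product $G=g_T\cdots g_1$, where $g_t=g_{\tau_t}^{(j_t,k_t)}$ and $\tau_t=\tau_t^0+\delta_t$. The pairs $(j_t,k_t)$ and the nominal angles $\tau_t^0$ are arbitrary. The errors $\delta_t$ are unobserved and independent, with law $N(0,\sigma^2)$. Throughout,
\[
\sigma^2=\epsilon\log2,\qquad q=2^{-\epsilon},\qquad\text{so that}\quad E(e^{ik\delta_t})=q^{k^2/2}.
\]

Let $\alpha'=G\alpha$ and $S\subseteq\{1,\dots,n\}$. Given $\alpha'$, we observe independent variables: a heterodyne outcome $\xi_j\sim CN(\alpha'_j,1)$ for $j\in S$, and a Poisson count $Z_k$ with mean $|\alpha'_k|^2$ for $k\notin S$. A \emph{scheme} consists of a network, a set $S$ and an estimator $\check\vartheta$. It is fixed before the experiment and may depend on $\epsilon$. The best achievable accuracy at $\vartheta_0$ is the local asymptotic minimax risk
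\[
R_\epsilon(\vartheta_0):=\lim_{H\to\infty}\ \liminf_{n\to\infty}\ \inf_{\rm schemes}\ \sup_{|\vartheta-\vartheta_0|_\infty\le H/\sqrt n}nE|\check\vartheta-\vartheta|^2 .
\]

\begin{remark}\label{rm:1}\rm
Put $u=G\one$, where $\one=(1,\dots,1)^\top$, and $\mu=E(u)$. Since $G$ is orthogonal, $|u|^2=n$, and given $u$ the $\alpha'_j$ are independent $CN(\zeta u_j,\nu)$. Hence, given $u$, the observations are independent, $\xi_j\sim CN(\zeta u_j,\nu+1)$, and
\[
E(Z_k\mid u)=\nu+|\zeta|^2u_k^2,\qquad V(Z_k\mid u)=\nu(\nu+1)+(2\nu+1)|\zeta|^2u_k^2 .
\]
\end{remark}

We write $u^{(t)}$ and $\mu^{(t)}$ for these vectors after $t$ splitters, $\Pi_t$ for the projection onto the coordinates $j_t,k_t$, and
\[
e_t:=|\Pi_t\mu^{(t-1)}|^2 .
\]
For a matrix, $\|\cdot\|$ is the Hilbert--Schmidt norm. For a random vector, $\|\cdot\|_4$ is the $L^4$ norm of its length.

\begin{remark}\label{rm:2}\rm
Let $g$ be a plane rotation through a random angle $\tau$. Then $E(g)$ is $|Ee^{i\tau}|$ times a rotation. If the eigenvalues of a symmetric $2\times2$ matrix $P$ differ by $a$, its traceless part has squared norm $a^2/2$, and conjugation by $g$ turns that part through the angle $2\tau$. Hence the eigenvalues of $E(gPg^\top)$ differ by $|Ee^{2i\tau}|a$, and
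\[
E\|gPg^\top-E(gPg^\top)\|^2=(1-|Ee^{2i\tau}|^2)\,a^2/2 .
\]
\end{remark}

We shall also use Burkholder's inequality \cite{burkholder}: martingale differences $D_t$ in a Euclidean space satisfy
\begin{equation}\label{eq:burk}
\Big\|\sum D_t\Big\|_4\le3\Big\|\Big(\sum|D_t|^2\Big)^{1/2}\Big\|_4\le3\Big(\sum\|D_t\|_4^2\Big)^{1/2}.
\end{equation}

\section{Naive estimation and Hayashi's estimation without noise}

The naive scheme uses no splitters, takes $S=\{1,\dots,n\}$, and estimates $\vartheta$ from the sample mean and variance. Its total mean square error, multiplied by $n$, tends to $(\nu+1)^2+\nu+1$.

Hayashi's scheme takes $S=\{1\}$ and
\[
\hat\theta+i\hat\eta:=\frac{\xi_1}{\sqrt n},\qquad \hat\nu:=\frac1{n-1}\sum_{k=2}^nZ_k .
\]
If $u=(\sqrt n,0,\dots,0)^\top$, these estimators are unbiased and the corresponding limit is $(\nu+1)^2$. This value is optimal even among general quantum measurements \cite{hayashi}.

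\begin{remark}\rm
For $n=2^m$, the tree $G_2$ of \cite{tmh} produces this $u$ when there is no noise. At level $d=1,\dots,m$ it applies $g_{\pi/4}^{(j,\,j+2^{d-1})}$ for all $j\equiv1\pmod{2^d}$. We call the first output of each splitter \emph{bright}, the second \emph{dark}, and the last bright output the \emph{root}.
\end{remark}

\section{Noisy transformation by an arbitrary network}

Now apply Hayashi's estimators after any noisy network. Remark \ref{rm:1} and $\sum_{k\ge2}u_k^2=n-u_1^2$ give
\begin{equation}\label{eq:exact}
\begin{aligned}
E(\hat\theta)&=\frac{\theta\mu_1}{\sqrt n},\qquad V(\hat\theta)=\frac{\nu+1}{2n}+\frac{\theta^2V(u_1)}n,\\
E(\hat\nu)&=\nu+|\zeta|^2+\frac{|\zeta|^2(1-Eu_1^2)}{n-1},\\
V(\hat\nu)&=\frac{v_0}{n-1}+\frac{(2\nu+1)|\zeta|^2(1-Eu_1^2)+|\zeta|^4V(u_1^2)}{(n-1)^2},
\end{aligned}
\end{equation}
where $v_0:=\nu(\nu+1)+(2\nu+1)|\zeta|^2$. The task is therefore to bound the moments of $u_1$ without knowing the network.

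\begin{theorem}\label{th:1}
Let $0<\epsilon<1$. There is a constant $C$, depending only on $\epsilon$, such that for every $n\ge2$, every network and every $\vartheta$,
\begin{align}
|E(\hat\theta)|&\le n^{-\epsilon/2}|\theta|,\label{eq:a}\\
V(\hat\theta)&\le\frac{\nu+1}{2n}+C\theta^2n^{-\epsilon},\label{eq:b}\\
\big|E(\hat\nu)-\nu-|\zeta|^2\big|&\le C|\zeta|^2n^{-\epsilon},\label{eq:c}\\
\Big|V(\hat\nu)-\frac{v_0}{n-1}\Big|&\le C\big\{(2\nu+1)|\zeta|^2n^{-1-\epsilon}+|\zeta|^4n^{-2\epsilon}\big\}.\label{eq:d}
\end{align}
The first two bounds also hold for $\hat\eta$, with $\eta$ in place of $\theta$. At a noise level $\epsilon\ge1$, all four hold with any $\epsilon'<1$ in place of $\epsilon$.

For $0<\epsilon<1$ the tree $G_2$ attains equality in \eqref{eq:a} and the orders in \eqref{eq:b}--\eqref{eq:d}. For this tree, as $n\to\infty$,
\begin{equation}\label{eq:tree}
V(\hat\nu)\sim\frac{v_0}n+(c_4-c_2^2)|\zeta|^4n^{-2\epsilon},
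\end{equation}
where $c_4>c_2^2$ and
\[
c_2=\frac{q^2}{2q-1},\qquad c_3=\frac{3(1+q^4)c_2}{8q-3+q^4},\qquad c_4=\frac{8q^2c_3+3(1+q^8)c_2^2}{16q^2-3+q^8}.
\]
\end{theorem}

Thus $(\hat\theta,\hat\eta,\hat\nu)$ converges in mean square to $(0,0,\nu+|\zeta|^2)$ along every sequence of networks: the whole signal is mistaken for thermal noise. Moreover, $V(\hat\nu)=O(n^{-2\epsilon})$ holds for all networks if $\epsilon\le1/2$, and for none if $\epsilon>1/2$.

The proof rests on two lemmas. They use only the independence of the angles and the inequalities
\begin{equation}\label{eq:noise}
|Ee^{i\tau_t}|^2\le q,\qquad |Ee^{2i\tau_t}|\le q^2 .
\end{equation}
So they apply to non-normal errors, and they remain true when the actual noise level exceeds $\epsilon$.

For $0<\epsilon\le1$, let $\phi_\epsilon$ be the function on $[0,1]$ that equals $s^\epsilon$ at $s=0$ and at $s=2^{-d}$ $(d=0,1,\dots)$, and is linear between consecutive points $2^{-d}$. It is concave, and $\phi_\epsilon(s)\le s^\epsilon$. For $\epsilon>1$ put $\phi_\epsilon(s):=\phi_1(s)=s$.

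\begin{lemma}\label{lm:1}
For every network, every $t$ and every $S$,
\begin{equation}\label{eq:mean}
\sum_{j\in S}(\mu_j^{(t)})^2\le n\,\phi_\epsilon(|S|/n).
\end{equation}
If $\epsilon<1$ and $p=2/(1-\epsilon)$, then also $\sum_te_t^p\le Cn^2$, where $C$ depends only on $\epsilon$.
\end{lemma}

\begin{pf}
We may assume $\epsilon\le1$. Let $F\ge0$ be convex on $[0,\infty)$, with $F(0)=0$ and $F(2qx)\le2F(x)$. Such a function is nondecreasing and superadditive. A splitter changes two squared means $x,y$ into $x',y'$ with $x'+y'\le q(x+y)$. Therefore
\begin{equation}\label{eq:F}
F(x')+F(y')\le F(q(x+y))\le2F\Big(\frac{x+y}2\Big)\le F(x)+F(y),
\end{equation}
and so $\sum_jF((\mu_j^{(t)})^2)\le nF(1)$.

First, let $s=|S|/n>0$, and let $b>0$ be the slope of a supporting line of $\phi_\epsilon$ at $s$. The function
\[
F(x)=\sup_{d\ge0}\,(q^dx-2^{-d}b)
\]
has the required properties. It also satisfies $F(x)\ge x-b$ and $F(1)\le\phi_\epsilon(s)-bs$. The left side of \eqref{eq:mean} is thus at most $b|S|+nF(1)\le n\phi_\epsilon(s)$.

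Next, let $\epsilon<1$ and take $F(x)=x^{p/2}$, which is admissible because $(2q)^{p/2}=2$. Put
\[
A=x^{p/2}+y^{p/2}-x'^{\,p/2}-y'^{\,p/2},\qquad B=x'^{\,p}+y'^{\,p}-x^p-y^p .
\]
Consider the compact set of nonnegative $x,y,x',y'$ with $x+y=1$ and $x'+y'\le q$. By \eqref{eq:F} and strict convexity, $A\ge0$ there, with equality only if $x=y=1/2$ and $\{x',y'\}=\{q,0\}$. At those points $B=2^{1-p}>0$. Compactness gives $K,c>0$ with $KA+B\ge c$ on the whole set. By homogeneity, the $t$-th splitter satisfies
\[
c\,e_t^p\le Ke_t^{p/2}A_t+B_t .
\]
Now $e_t\le2n^{1-\epsilon}$ by \eqref{eq:mean}, so $e_t^{p/2}\le2^{p/2}n$. Telescoping gives $\sum A_t\le n$ and $\sum B_t\le(\sum_j|\mu_j|^p)^2\le n^2$. Summation over $t$ finishes the proof.
\end{pf}

A bound on the mean is not enough, because a network might collect the scattered light as well. The next lemma excludes this.

\begin{lemma}\label{lm:2}
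Let $0<\epsilon<1$. For every network and every unit vector $w\in\mathbb R^n$,
\[
E\langle w,u-\mu\rangle^4\le Cn^{2-2\epsilon},
\]
where $C$ depends only on $\epsilon$.
\end{lemma}

\begin{pf}
Send $w$ backward through the network: $w^{(T)}=w$ and $w^{(t-1)}=g_t^\top w^{(t)}$. Then $w^{(t)}$ is a unit vector depending only on the angles after the $t$-th. Telescoping $\langle w^{(t)},\mu^{(t)}\rangle$ gives
\[
\langle w,u-\mu\rangle=\sum_tD_t,\qquad D_t=\langle w^{(t)},(g_t-Eg_t)\mu^{(t-1)}\rangle .
\]
The $D_t$ are martingale differences in reversed time, and $D_t^2\le4Q_t$, where $Q_t:=e_t|\Pi_tw^{(t)}|^2$. Put $Q=\sum Q_t$. We shall prove
\begin{equation}\label{eq:Q}
E(Q)\le C_1n^{1-\epsilon}
\end{equation}
for all networks and all $w$.

This suffices, by the argument of Garsia's energy inequality \cite{garsia}. Indeed, apply \eqref{eq:Q} to the network $g_t\cdots g_1$ and the vector $w^{(t)}$, conditionally on the later angles, which determine $Q_t$. We obtain
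\[
E(Q^2)\le2\sum_tE\Big(Q_t\sum_{i\le t}Q_i\Big)\le2C_1n^{1-\epsilon}E(Q)\le2C_1^2n^{2-2\epsilon},
\]
and \eqref{eq:burk} gives the lemma.

To prove \eqref{eq:Q}, put $P_t=E(w^{(t)}w^{(t)\top})$, so that $P_{t-1}=E(g_t^\top P_tg_t)$. Let $b_t$ be the trace of the $2\times2$ block of $P_t$ on $j_t,k_t$, and let $a_t\ge0$ be the difference of its eigenvalues. Then $E(Q)=\sum b_te_t$. By Remark \ref{rm:2}, the same block of $P_{t-1}$ has trace $b_t$ and eigenvalue difference at most $a_t$. If $b_t=0$ then $a_t=0$, and we omit such terms when dividing by $b_t$.

First, consider $\Xi_t=\sum_j(P_t)_{jj}(\mu_j^{(t)})^2$. We have $\Xi_0=1$ and $\Xi_T\ge0$. Only the terms $j_t,k_t$ change at step $t$. They contribute at least $(b_t-a_t)e_t/2$ to $\Xi_{t-1}$ and at most $(b_t+a_t)qe_t/2$ to $\Xi_t$. Summation gives
\begin{equation}\label{eq:flux}
\frac{1-q}2E(Q)\le1+\sum_ta_te_t .
\end{equation}

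Next, let $r=2/(1+\epsilon)\in(1,2)$, the exponent conjugate to $p$. We claim that
\begin{equation}\label{eq:prod}
\tr P_t^r-\tr P_{t-1}^r\ge\frac{r(r-1)(1-q^4)}8\,a_t^2b_t^{r-2}.
\end{equation}
Put $N=g_t^\top P_tg_t-P_{t-1}$ and $B=\Pi_tN\Pi_t$. Then $E(N)=0$. The block $B$ is symmetric and traceless, so $B^2=\frac12\|B\|^2\Pi_t$.

For $\lambda>0$ and $0\le z\le1$, let $Y=P_{t-1}+zN+\lambda I$ and $\psi(z)=\tr Y^r$. The matrix $Y$ is positive definite, and $\tr(\Pi_tY)=b_t+2\lambda$. In an eigenbasis of $Y$, with eigenvalues $y_i$, the formula for the derivative of a matrix function \cite[Section V.3]{bhatia} and the mean value theorem give
\[
\psi''(z)=r\sum_{i,k}\frac{y_i^{r-1}-y_k^{r-1}}{y_i-y_k}N_{ik}^2\ge r(r-1)\sum_{i,k}\frac{N_{ik}^2}{y_i^{2-r}+y_k^{2-r}} .
\]
Here the quotient is read as a derivative when $y_i=y_k$. By the Cauchy--Schwarz inequality,
\[
\|B\|^4=(\tr BN)^2\le\frac{\psi''(z)}{r(r-1)}\,2\tr(B^2Y^{2-r})=\frac{\psi''(z)}{r(r-1)}\,\|B\|^2\tr(\Pi_tY^{2-r}).
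\]
Concavity of $y^{2-r}$ gives $(Y^{2-r})_{jj}\le(Y_{jj})^{2-r}$, so the last trace is at most $2(b_t+2\lambda)^{2-r}$. Hence
\[
\psi(1)-\psi(0)-\psi'(0)\ge\tfrac14r(r-1)\|B\|^2(b_t+2\lambda)^{r-2}.
\]
We have $\psi(1)=\tr(P_t+\lambda I)^r$ and $E\psi'(0)=0$, while $E\|B\|^2\ge(1-q^4)a_t^2/2$ by Remark \ref{rm:2}. Taking expectations and letting $\lambda\downarrow0$ proves \eqref{eq:prod}.

Finally, $\tr P_T^r=1$, so \eqref{eq:prod} yields $\sum a_t^2b_t^{r-2}\le C$. H\"older's inequality and Lemma \ref{lm:1} now give
\begin{align*}
\sum a_te_t&\le\Big(\sum a_t^2b_t^{r-2}\Big)^{1/2}\Big(\sum b_te_t\Big)^{1-r/2}\Big(\sum e_t^p\Big)^{(r-1)/2}\\
&\le C\,E(Q)^{1-r/2}\,n^{(1-\epsilon)r/2}.
\end{align*}
Since $E(Q)$ is finite, substitution in \eqref{eq:flux} proves \eqref{eq:Q}.
\end{pf}

\begin{pf}[ OF THEOREM \ref{th:1}]
The lemmas give $\mu_1^2\le n^{1-\epsilon}$ and $Eu_1^4\le Cn^{2-2\epsilon}$. With \eqref{eq:exact}, this proves \eqref{eq:a}--\eqref{eq:d}. The assertion for $\epsilon\ge1$ follows because \eqref{eq:noise} then holds with $\epsilon'$.

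For $G_2$, the value of $u_1$ after level $d$ has the form $U\cos\tau+U'\sin\tau$, where $U,U'$ are independent copies of its value after level $d-1$. This is a signed multiplicative cascade (cf.\ \cite{bjm}), and we use the moment recursion, as in \cite{tmh}. Write $M_k$ and $M_k'$ for the $k$-th moments before and after a level. Expanding with $\tau=\pi/4+\delta$ gives
\begin{equation}\label{eq:rec}
\begin{aligned}
M_1'&=\sqrt{2q}\,M_1,\qquad M_2'=M_2+q^2M_1^2,\\
M_3'&=\tfrac14\sqrt{2q}\,\{(3-q^4)M_3+3(1+q^4)M_2M_1\},\\
M_4'&=\tfrac14(3-q^8)M_4+2q^2M_3M_1+\tfrac34(1+q^8)M_2^2 .
\end{aligned}
\end{equation}
All moments start at $1$, so $\mu_1=n^{(1-\epsilon)/2}$.

Divide the $k$-th moment at level $d$ by $(2q)^{kd/2}$. Since $q>1/2$, the coefficient of the normalized $M_k$ in its own recursion lies in $(0,1)$ for $k=2,3,4$. The normalized moments therefore converge, successively, and solving for the limits gives
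\[
Eu_1^k\sim c_kn^{k(1-\epsilon)/2}\qquad(k=2,3,4).
\]
Here $c_2-1=(1-q)^2/(2q-1)>0$. Conditioning on the last angle shows that $V(u_1^2)\ge V(\sin2\tau)(EU)^4$, so $c_4-c_2^2\ge(1-q^4)^2/(8q^2)>0$. Substitution in \eqref{eq:exact} proves the remaining assertions.
\end{pf}

\section{Limits of correcting Hayashi's method}

Theorem \ref{th:1} leaves open whether a different set $S$ and a different estimator could recover the noiseless risk $(\nu+1)^2$. They cannot.

\begin{theorem}\label{th:2}
For every $\epsilon>0$ and every $\vartheta$,
\begin{equation}\label{eq:gap}
R_\epsilon(\vartheta)\ge(\nu+1)^2+\frac{\nu(1-4^{-\epsilon})}{24}.
\end{equation}
At zero location,
\begin{equation}\label{eq:origin}
R_\epsilon(0,0,\nu)=\min_{0<s\le1}\left\{\frac{\nu+1}{\phi_\epsilon(s)}+\frac{\nu(\nu+1)^2}{\nu+1-s}\right\}.
\end{equation}
For fixed $\nu$ and $\epsilon\downarrow0$, this equals $(\nu+1)^2+(\nu+1)\epsilon\log(1/\epsilon)+O(\epsilon)$.
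\end{theorem}

For a given scheme put
\[
s:=|S|/n,\qquad\Lambda:=\sum_{k\notin S}u_k^2,\qquad\ell:=E(\Lambda)/n .
\]
Thus $\ell$ is the mean fraction of the signal that reaches the counters.

\begin{lemma}\label{lm:3}
Every network and every $S$ satisfy $s+\ell\ge(1-4^{-\epsilon})/12$.
\end{lemma}

\begin{pf}
Let $\Sigma_t=\Cov(u^{(t)})$ and $\gamma=E\sin^2\delta_t=(1-q^2)/2$. With $X=g_t(I+\Sigma_{t-1})g_t^\top$, we have
\[
I+\Sigma_t=E(X)+\Cov(g_t\mu^{(t-1)})\succeq E(X)+\gamma e_t\,yy^\top
\]
for a unit vector $y$ in the plane of the splitter. The inequality holds because $\cos\delta_t$ and $\sin\delta_t$ are uncorrelated. Put $J=(I+\Sigma_{t-1})^{-1}$ and $J'=(EX)^{-1}$. Since $X\succeq I$,
\begin{equation}\label{eq:res}
\tr J-\tr J'=E\tr\{(X^{-1}-J')X(X^{-1}-J')\}\ge E\|g_tJg_t^\top-J'\|^2 .
\end{equation}
In particular, $\tr(I+\Sigma_t)^{-1}$ never increases.

Suppose that $g_t$ touches some mode for the first time. Then $e_t\ge1$, and the block of $J$ is diagonal, with entries $1$ and some $a\in(0,1]$. Put $b=y^\top J'y\le1$. Remark \ref{rm:2} and $y^\top E(g_tJg_t^\top)y\ge a$ show that \eqref{eq:res} is at least $\gamma(1-a)^2+(a-b)_+^2$. Adding $\gamma yy^\top$ to $E(X)$ lowers the trace of the inverse by a further
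\[
\frac{\gamma|J'y|^2}{1+\gamma b}\ge\frac{\gamma b^2}{1+\gamma}.
\]
Since $(1-a)+(a-b)_++b\ge1$, the Cauchy--Schwarz inequality shows that the total decrease is at least $\gamma/(2+2\gamma)\ge\gamma/3$.

If $n_1$ modes are never touched, there are at least $(n-n_1)/2$ such splitters. Hence
\[
\frac{\gamma(n-n_1)}6\le n-\tr(I+\Sigma_T)^{-1}\le\sum_j\frac{(\Sigma_T)_{jj}}{1+(\Sigma_T)_{jj}} .
\]
An untouched mode contributes nothing to the last sum and has $u_j=1$. Therefore $n(s+\ell)\ge\sum_j\min(1,Eu_j^2)\ge\gamma n/6$.
\end{pf}

\begin{pf}[ OF THEOREM \ref{th:2}]
We use the van Trees inequality \cite{gl} in the following form. For a smooth family, under the cosine-squared prior on an interval of half-length $H/\sqrt n$, every estimator has Bayes mean square error at least
\[
(\bar{\mathcal I}+\pi^2n/H^2)^{-1},
\]
where $\bar{\mathcal I}$ is the prior mean of the Fisher information. We apply it to each coordinate of $\vartheta$ under the product prior, and use Jensen's inequality to average over the other coordinates.

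First, we prove \eqref{eq:gap}. Reveal $u$ to the statistician, which can only lower the risk. A heterodyne outcome carries information $2u_j^2/(\nu+1)$ about each of $\theta,\eta$, and $(\nu+1)^{-2}$ about $\nu$.

For a count we use Helstrom's bound \cite{helstrom,holevo}. Any measurement of one Gaussian state has Fisher information at most $4/(2\nu+1)$ about a real direction of its mean amplitude, and at most $1/\{\nu(\nu+1)\}$ about $\nu$. The law of a count depends on $\zeta$ only through $|\zeta|$. The sum of its informations about $\theta$ and $\eta$ is therefore the radial information, which is at most $4u_k^2/(2\nu+1)$. Consequently,
\[
\frac{\mathcal I_\theta+\mathcal I_\eta}n\le\frac{4(1-\ell)}{\nu+1}+\frac{4\ell}{2\nu+1},\qquad
\frac{\mathcal I_\nu}n\le\frac{\nu+1-s}{\nu(\nu+1)^2}.
\]
Apply the van Trees inequality, use $1/x+1/y\ge4/(x+y)$, and let $n$ and then $H$ tend to infinity. Uniformly over schemes, the resulting lower bound for the risk is
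\begin{equation}\label{eq:sl}
\frac{\nu+1}{1-\ell\nu/(2\nu+1)}+\frac{\nu(\nu+1)^2}{\nu+1-s}\ \ge\ (\nu+1)^2+\frac\nu2(s+\ell).
\end{equation}
Lemma \ref{lm:3} gives \eqref{eq:gap}.

Next, we prove the lower bound in \eqref{eq:origin}. Fix $H$, so that $|\zeta|^2\le2H^2/n$. We compare the observations with those of the model
\begin{equation}\label{eq:ideal}
\xi_j\sim CN(\zeta\mu_j,\nu+1)\ \ (j\in S),\qquad Z_k\ \text{geometric with mean }\nu\ \ (k\notin S),
\end{equation}
in which all variables are independent. We use the second moment method for normal mixtures \cite{is}.

Define $v_j=u_j/\sqrt{\nu+1}$ for $j\in S$ and $v_k=\pm u_k/\sqrt\nu$ for $k\notin S$, with independent fair signs. Given $v$, let $W_j\sim CN(\zeta v_j,1)$ be independent. The actual observations have the law of $\sqrt{\nu+1}\,W_j$ $(j\in S)$ together with Poisson counts of means $\nu|W_k|^2$ $(k\notin S)$. Replacing $v$ by $E(v)$ gives \eqref{eq:ideal}. The $\chi^2$ divergence of the first law of $W$ from the second is
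\[
E\exp\big(2|\zeta|^2\langle v-Ev,\,v'-Ev\rangle\big)-1,
\]
where $v'$ is an independent copy of $v$. The exponent has mean zero and is bounded in absolute value by $16H^2/\nu$. Its second moment is
\[
4|\zeta|^4\tr\{(\Cov v)^2\}\le\frac{16H^4}{\nu n}\,\|\Cov v\|_{\rm op}.
\]
The matrix $\Cov v$ consists of a submatrix of $\Cov(u)/(\nu+1)$ and of diagonal entries $Eu_k^2/\nu$. By Lemmas \ref{lm:1} and \ref{lm:2}, applied with some $\epsilon'<\min(\epsilon,1)$, its operator norm is $o(n)$ uniformly over schemes. The divergence, and hence the total variation distance between the two models, thus tends uniformly to zero.

Projecting the estimator onto the parameter cube cannot increase the loss, and it makes the rescaled loss bounded. So we may compute the limiting risk in \eqref{eq:ideal}. In that model Lemma \ref{lm:1} gives
\[
\mathcal I_\theta=\mathcal I_\eta\le\frac{2n\phi_\epsilon(s)}{\nu+1},\qquad\mathcal I_\nu=\frac{n(\nu+1-s)}{\nu(\nu+1)^2}.
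\]
The van Trees bounds are continuous in $s\in[0,1]$ and increase, as $H\to\infty$, to the expression in \eqref{eq:origin}. Their minima therefore increase to its minimum.

Finally, we attain this value. Let $s$ be a minimizer. If $\epsilon\ge1$, use no splitters and take $|S|=\lceil sn\rceil$. If $\epsilon<1$, write $s=a2^{-d}+(1-a)2^{-d-1}$ with $0\le a\le1$. Put a fraction $a$ of the samples into copies of $G_2$ of depth $d$ and the rest into copies of depth $d+1$, leaving $O(1)$ samples unused. Let $S$ be the set of roots. In both cases
\[
|S|=sn+O(1),\qquad\sum_{j\in S}\mu_j^2=n\phi_\epsilon(s)+O(1).
\]
Estimate $\zeta$ by $\sum_S\mu_j\xi_j/\sum_S\mu_j^2$. Estimate $\nu$ by the weighted mean of the $|\xi_j|^2-1$ and the $Z_k$, with weights $(\nu+1)^{-2}$ and $\{\nu(\nu+1)\}^{-1}$ evaluated at the center of the cube. The trees are independent and of bounded size, and $|\zeta|^2=O(1/n)$. By Remark \ref{rm:1}, the terms involving $\zeta$ add only $O(n^{-2})$ to the mean square errors. The remaining terms give \eqref{eq:origin}.

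For the expansion, note that the expression in braces is at least $(\nu+1)^2+(\nu+1)\epsilon\log(1/s)+\nu s$ when $\epsilon\le1$. Minimizing this gives the lower estimate. A choice $s=2^{-d}\in(\epsilon/2,\epsilon]$ gives the upper estimate.
\end{pf}

\begin{remark}\label{rm:stop}\rm
At zero location, then, a mixture of the stopped trees of \cite{tmh} at two consecutive depths is optimal among all networks. At any location, stopping at depth $d$ and taking the roots for $S$ gives $s=2^{-d}$ and, by \eqref{eq:rec},
\[
\ell=2^{-d}\sum_{i<d}2^i(1-q^{i+2})\ge\frac{1-s^\epsilon}2 .
\]
Distinguish the cases $s\ge\sqrt\epsilon$ and $s<\sqrt\epsilon$ in \eqref{eq:sl}. For small $\epsilon$, the excess risk of a stopped tree is then seen to be at least $c\nu\epsilon\log(1/\epsilon)$ with an absolute $c>0$, whatever the depth and the estimator.
\end{remark}

\section{Correcting Hayashi's method by averaging the transformation}

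Away from zero location the logarithm can be removed, so that \eqref{eq:gap} has the correct order.

\begin{theorem}\label{th:3}
If $\zeta\ne0$, there is a constant $C(\vartheta)$ such that
\[
R_\epsilon(\vartheta)\le(\nu+1)^2+C(\vartheta)\,\epsilon\qquad(0<\epsilon\le1).
\]
The scheme that attains this bound does not depend on $\vartheta$.
\end{theorem}

Each level of a tree scatters a fraction of order $\epsilon$ of the signal into its dark outputs. We shall divert most of this light into a few auxiliary modes. Real rotations preserve $\sum\alpha_j^2$, so the diverted light can still be used to estimate $\zeta^2$.

The basic device is the averaging circuit of \cite{mlrr}; its insensitivity to first-order encoding errors was studied in \cite{msrl}. Here the auxiliary modes are ordinary samples, and they are reused many times and measured at the end, without post-selection.

Let $L$ be a power of two. Take two rows of $L$ modes, headed by signal modes $a$ and $b$; the other $2L-2$ modes are auxiliary. Apply the splitters of $G_2^{-1}$ to each row, then $g_{\pi/4}$ to each column, then $G_2$ to each row. We call this an \emph{averaged splitter of width $L$}. All of its fewer than $5L$ splitters are noisy. Let $\Gamma$ be its matrix, $\Gamma^0$ the noiseless matrix, and $v$ the vector equal to $1$ at $a,b$ and $0$ elsewhere. In this section, constants $C$ are absolute.

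\begin{lemma}\label{lm:4}
Neither $\Gamma^0$ nor $E(\Gamma)$ mixes the signal modes with the auxiliary modes. On the signal modes they act as $g_{\pi/4}$ and $q^{1/2+\log_2L}g_{\pi/4}$, respectively. Moreover,
\begin{gather*}
\big\|\,\|\Gamma-\Gamma^0\|_{\rm op}\big\|_4\le CL\sigma,\qquad\|(\Gamma v)_a-\sqrt2\|_4\le CL^2\sigma^2,\\
\|(\Gamma v)_b\|_4\le C(\sigma L^{-1/2}+L^2\sigma^2).
\end{gather*}
\end{lemma}

\begin{pf}
Let $M=E(G_2)$ on $L$ modes and $l=\log_2L$. By independence, $E(\Gamma)=q^{1/2}g_{\pi/4}\otimes MM^\top$. The first row of $M$ is $(q/2)^{l/2}\one^\top$, and $M\one=((2q)^{l/2},0,\dots,0)^\top$. Thus the first coordinate vector is an eigenvector of the symmetric matrix $MM^\top$, with eigenvalue $q^l$. This proves the assertions on $E(\Gamma)$, and $q=1$ gives those on $\Gamma^0$.

Let $\Delta$ be the sum of the absolute angle errors, so that $(E\Delta^8)^{1/8}\le CL\sigma$. All first and second partial derivatives of $\Gamma$ in the angles have operator norm at most $1$. Hence $\|\Gamma-\Gamma^0\|_{\rm op}\le\Delta$, and the first-order Taylor expansion of $\Gamma v$ has remainder at most $\Delta^2$.

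Let $x,y$ be the first columns of the two inverse trees, $x',y'$ the first rows of the two final trees, and $\tau_i=\pi/4+\delta_i$ the column angles. Then
\[
(\Gamma v)_a=\sum_ix_i'(x_i\cos\tau_i+y_i\sin\tau_i),\qquad
(\Gamma v)_b=\sum_iy_i'(-x_i\sin\tau_i+y_i\cos\tau_i).
\]
The four vectors have unit length and equal $L^{-1/2}\one$ in the absence of noise. Their first variations are therefore orthogonal to $\one$ and contribute nothing. The first-order expansions are $\sqrt2$ and $-\sqrt2L^{-1}\sum_i\delta_i$, which proves the lemma.
\end{pf}

\begin{lemma}\label{lm:5}
For each $0<\epsilon\le1/2$ there are an integer $n_0$, a network on $n_0$ modes and a set $S$ such that $1\in S$, $\mu_1>0$ and
\[
|S|+E(\Lambda)+V(\Lambda)\le C\epsilon n_0 .
\]
\end{lemma}

\begin{pf}
Choose $m\ge1$ with $2^m\le\sigma^{-2}<2^{m+1}$. For $d=1,\dots,m$, let $k_d$ be the least power of two greater than $d$, and put
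\[
L_d=k_d^8,\qquad K_d=k_d^{12}.
\]
Take $K_m$ trees of depth $m$. Replace each splitter of level $d$ by an averaged splitter of width $L_d$, and carry out the levels in order.

For each $d$, divide the trees into consecutive groups of $K_d$ trees, called $d$-groups. Give each $d$-group $2L_d-2$ new auxiliary modes. All its averaged splitters of level $d$ use these same modes, one after another. The groups are nested, and we count the auxiliary modes of a subgroup as belonging to the group. Until level $d$ ends, different $d$-groups evolve independently.

A $d$-group has at most $2K_d\sum_{i\le d}L_i/K_i\le CK_d$ auxiliary modes. Let $S$ consist of the roots and all auxiliary modes, and let mode $1$ be a root. Then
\[
|S|\le CK_m,\qquad n_0\ge K_m2^m\ge\frac{K_m}{2\sigma^2}.
\]
It remains to show that $E(\Lambda)$ and $V(\Lambda)$ are at most $CK_m$.

Below, inputs and outputs are coordinates of $u^{(t)}$, and $\mathrm{poly}(d)$ denotes a quantity bounded by $Cd^C$. By Lemma \ref{lm:4}, a bright output of level $d$ has mean $\beta_d>0$, where $\beta_0=1$ and
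\[
\beta_d^2=2^dq^{h_d},\qquad h_d=\sum_{i\le d}(1+2\log_2L_i).
\]
In particular, $\beta_d\sigma\le1$.

First, restrict attention to one $d$-group, up to the end of level $d$. Each splitter lowers the squared length of the mean vector by $(1-q)e_t$. Comparing the inputs with the bright outputs gives
\[
(1-q)\sum e_t\le CK_d+K_d2^m(1-q^{h_d})\le K_d(C+h_d).
\]
Moreover,
\[
u^{(t)}-\mu^{(t)}=\sum_{i\le t}g_t\cdots g_{i+1}(g_i-Eg_i)\mu^{(i-1)}
\]
is a sum of reversed martingale differences with $L^4$ norms at most $C\sigma\sqrt{e_i}$. Since $\sigma^2\le C(1-q)$, \eqref{eq:burk} gives $\|u^{(t)}-\mu^{(t)}\|_4\le\mathrm{poly}(d)$ on this group. By Lemma \ref{lm:4}, the mean of the level-$d$ auxiliary vector has length at most $\sqrt{2L_d}$ before each use. The input of every averaged splitter of level $d$ therefore has the form
\begin{equation}\label{eq:input}
\beta_{d-1}v+\omega,\qquad\|\omega\|_4\le\mathrm{poly}(d),
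\end{equation}
where $\omega$ is independent of that splitter's matrix $\Gamma$.

Next, let $u_a,u_b$ be its signal inputs. Its bright output is $\kappa_d(u_a+u_b)+D$, where $0<\kappa_d\le2^{-1/2}$ is deterministic and
\[
D=\big((\Gamma-E\Gamma)(\beta_{d-1}v+\omega)\big)_a .
\]
Lemma \ref{lm:4} and \eqref{eq:input} give
\[
\|D\|_4\le CL_d^2\sigma^2\beta_{d-1}+CL_d\sigma\|\omega\|_4\le\sigma\,\mathrm{poly}(d).
\]
The variables $D$ are martingale differences in the order of execution. A bright output of level $d$, minus its mean, is a linear combination of them. This combination has $2^{d-i}$ terms from level $i$, each with coefficient at most $2^{-(d-i)/2}$. By \eqref{eq:burk}, its $L^4$ norm is at most $\sigma\,\mathrm{poly}(d)$.

The dark output is
\[
\frac{u_b-u_a}{\sqrt2}+\beta_{d-1}(\Gamma v)_b+\big((\Gamma-\Gamma^0)\omega\big)_b .
\]
The inputs $u_a,u_b$ have the same mean. So the preceding bound and Lemma \ref{lm:4} show that the $L^4$ norm of the dark output is at most
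\[
C\sigma2^{d/2}L_d^{-1/2}+\sigma\,\mathrm{poly}(d)\le C\sigma2^{d/2}L_d^{-1/2}.
\]

Finally, a $d$-group has $K_d2^{m-d}$ dark outputs of level $d$, and they are never touched again. The sum of their squares has $L^2$ norm at most $CK_d2^m\sigma^2/L_d\le CK_d/L_d$. Let $\Lambda_d$ be the total over the $K_m/K_d$ independent groups. Then
\[
E(\Lambda_d)\le CK_mk_d^{-8},\qquad V(\Lambda_d)^{1/2}\le C\Big(\frac{K_mK_d}{L_d^2}\Big)^{1/2}=CK_m^{1/2}k_d^{-2}.
\]
Both bounds are summable in $d$, and $\Lambda=\sum_d\Lambda_d$.
\end{pf}

\begin{pf}[ OF THEOREM \ref{th:3}]
If $\epsilon$ exceeds a fixed positive constant, the naive scheme suffices. We may thus assume that the bound in Lemma \ref{lm:5} is at most $n_0/2$. Divide the samples into $\lfloor n/n_0\rfloor$ blocks, and apply that network to each block.

In one block put $\lambda=E(\Lambda)$, $U=\sum_{j\in S}\xi_j^2$ and $Z=\sum_{k\notin S}Z_k$. The squares in $U$ are complex squares. Remark \ref{rm:1} gives
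\begin{align*}
E(U)&=\zeta^2(n_0-\lambda),\qquad E(Z)=(n_0-|S|)\nu+|\zeta|^2\lambda,\\
E|U-EU|^2&=4|\zeta|^2(\nu+1)(n_0-\lambda)+2(\nu+1)^2|S|+|\zeta|^4V(\Lambda),\\
V(Z)&=(n_0-|S|)\nu(\nu+1)+(2\nu+1)|\zeta|^2\lambda+|\zeta|^4V(\Lambda).
\end{align*}
Let bars denote averages over the blocks, and define
\[
\tilde\chi:=\frac{\bar U}{n_0-\lambda},\qquad\tilde\nu:=\frac{\bar Z-\lambda|\tilde\chi|}{n_0-|S|}.
\]
Let $\tilde\zeta$ be a square root of $\tilde\chi$ nearest to the block average of $\xi_1$. That average has mean $\mu_1\zeta$, a positive multiple of $\zeta$.

By Lemma \ref{lm:5}, $nE|\tilde\chi-\zeta^2|^2\to4|\zeta|^2(\nu+1)+O(\epsilon)$, where the implied constants now depend on $\vartheta$. The triangle inequality in $L^2$ then gives
\[
\limsup_n nE(\tilde\nu-\nu)^2\le\nu(\nu+1)+O(\epsilon).
\]
In a fixed neighborhood of the means of these averages, $\tilde\zeta$ is a smooth branch of $\sqrt{\tilde\chi}$, with derivative $1/(2\zeta)$ at $\zeta^2$. The block statistics have moments of all orders, and $|\tilde\zeta|^2=|\tilde\chi|$. Hence the complement of this neighborhood contributes $o(1/n)$ to the mean square error, and Taylor expansion gives
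\[
nE|\tilde\zeta-\zeta|^2\to\nu+1+O(\epsilon).
\]
These limits are locally uniform on $\{\zeta\ne0,\ \nu>0\}$. Adding them proves the theorem.
\end{pf}

\section{Comparison and conclusion}

The table shows the excess of the local risk over $(\nu+1)^2$, for fixed $\vartheta$ and small $\epsilon$.

\begin{center}
\begin{tabular}{lcc}
\hline
Scheme & $\zeta=0$ & $\zeta\ne0$\\
\hline
Naive & $\nu+1$ & $\nu+1$\\
Hayashi's estimators, any network & $\infty$ & $\infty$\\
Stopped tree, best estimator & $\sim(\nu+1)\epsilon\log(1/\epsilon)$ & $\ge c\nu\epsilon\log(1/\epsilon)$\\
Best scheme & $\sim(\nu+1)\epsilon\log(1/\epsilon)$ & $\asymp\epsilon$\\
\hline
\end{tabular}
\end{center}

The inconsistency found in \cite{tmh} is therefore common to all networks, and the binary tree already retains the largest possible mean amplitude. Stopping the tree is the optimal correction at zero location. Elsewhere, averaging with reused auxiliary modes improves on it by a logarithmic factor.

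The constant in Theorem \ref{th:3} is large and diverges as $\zeta\to0$. That theorem settles the order of the risk but does not give a practical design, and the best constant for $\zeta\ne0$ remains open. Our lower bounds concern the model of Section 2; they do not cover feedback or additional operations such as displacements.

\end{document}
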